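# A Sharp Growth Threshold for Oversampling in Multiscale Methods for Spatial Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for the constraint energy minimizing generalized multiscale finite element method on a network multiply the localization error of one basis function by the square root of the number of subgraphs in a patch. On a mesh this factor is polynomial and harmless. We show that on general networks it cannot be removed. Consider networks with unit masses and with bounded degrees, weights, inverse weights and subgraph sizes. Suppose that $l$-layer patches contain $O(b^l)$ subgraphs and that each basis function is localized with error $O(\vartheta^l)$. The localization error of the method is then $O((\sqrt b\,\vartheta)^l)$, and we prove that this base is optimal when it is below one. When $b\vartheta^2>1$, we construct for each large $l$ a network and a source term for which the global multiscale solution is exact and $l-1$ layers give an exponentially small relative error, but $l$ layers give a relative error tending to one. The results hold for every penalty parameter, and for exact constraints with piecewise constant auxiliary functions. Consequently, order $\log N$ layers can be necessary on $N$ subgraphs at fixed contrast. An iterative localization on the same patches has no growth factor.

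***Keywords—*** spatial network models, multiscale method, oversampling, lower bound

## 1 Introduction

Network models of fibrous materials, porous media and vascular systems lead to large weighted graph Laplacians. Multiscale methods reduce them with basis functions adapted to the operator. Examples are the localized orthogonal decomposition (LOD) [13], gamblets [14], and the constraint energy minimizing generalized multiscale finite element method (CEM-GMsFEM) [3]. Their ideal basis functions decay exponentially, so they are computed on patches of $l$ coarse layers, with zero values outside.

The analysis has two stages. One first bounds the error of a single basis function and then sums these errors. The second stage costs the square root of the number of overlapping patches. On a mesh in $\mathbb R^d$ this is $l^{d/2}$ [8], which the decay absorbs. Network versions of LOD have been developed in [5, 7]. For general matrices with an energy decomposition, Hou, Huang, Lam and Zhang [9] use a localization radius that grows with the logarithm of the number of basis functions.

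Zhou, Zhong, Ye and Chung [16] recently proposed a CEM-GMsFEM for networks that uses no geometric information. They allow the number $F(l)$ of subgraphs in a patch to be arbitrary. Their Theorem 4.4 has the form

$$
\|u-u_{\rm ms}^l\|_a\le \Lambda^{-1/2}\|f\|_{s^*}+C\,F(l+2)^{1/2}\,\theta^{\lfloor l/2\rfloor/2}\big(\|u_{\rm glo}\|_a+\|\pi u_{\rm glo}\|_s\big),\qquad \theta<1. \tag{1}
$$

The remark following that theorem chooses $l$ with $(l+1)^d$ in place of $F(l+2)$. On a graph of bounded degree, however, $F$ may grow exponentially, and the last term of (1) may then increase with $l$. Whether the method is independent of the graph geometry therefore depends on whether this factor is real.

In this work we show that it is real and determine its exponential rate. For networks with bounded local data, patch growth $b^l$ and basis decay $\vartheta^l$, we prove the following.

- The worst-case localization error has exponential base $\min\{1,\sqrt b\,\vartheta\}$. If $b\vartheta^2>1$, one additional layer can turn an exponentially accurate solution into one that is exponentially close to zero (Theorem 5.6).
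- Among growth bounds that have an exponential rate, the subexponential ones are exactly those that guarantee uniform convergence (Corollary 5.7).
- On $N$ subgraphs, the worst-case number of layers needed is $\log N/(2|\log\vartheta|)$, up to a factor arbitrarily close to one (Corollary 5.8).

These results differ from recent work on the limits of localization for PDEs. Ye [15] proves an order-one lower bound for deterministic constructions with fixed support radius, information radius and local dimension. Hauck, Ma and Peterseim [6] prove super-exponential localization estimates in Euclidean domains. In our examples the number of layers tends to infinity and every basis function converges, yet the Galerkin solution does not. We know of no earlier lower bound for the overlap factor; for meshes, Larson and Persson [12, §7.5] note that their proof does not show it to be unavoidable. Our results concern exponential growth and leave that polynomial factor open.

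The construction uses the patch boundary as a switch. Each of exponentially many patches removes a different set of nodes, and this steers the tail of its basis function to one common place. We borrow two devices: the realization of signed graphs by two-fold lifts, as in Bilu and Linial [2], and the Hadamard identity behind the Bernstein–Vazirani algorithm [1]. The remedy in Section 6 adapts the iterative localization of Kornhuber, Peterseim and Yserentant [11].

Sections 2 and 3 describe the model and the method. Section 4 constructs the networks, and Section 5 proves the upper and lower bounds. Section 6 gives the localization without a growth factor, and Section 7 concludes.

## 2 Spatial network model

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a finite connected graph with edge weights $L_{xy}>0$ and masses $M_x\ge0$, not all zero. Let $V=\mathbb R^{\mathcal N}$, with Euclidean product $(\cdot,\cdot)$ and norm $|\cdot|$. We write $V(\mathcal R)$ for the functions vanishing outside $\mathcal R\subset\mathcal N$. Given $f\in V$, the solution $u$ satisfies

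$$
a(u,v):=\sum_{\{x,y\}\in\mathcal E}L_{xy}(u(x)-u(y))(v(x)-v(y))+\sum_xM_xu(x)v(x)=(f,v)\qquad\forall v\in V.
$$

Put $\|v\|_a^2=a(v,v)$ and $\tilde L_x=\frac12\sum_{y\sim x}L_{xy}$.

## 3 Coarse partition and multiscale basis functions

### 3.1 Partitions

The nodes are partitioned into connected subgraphs $\mathcal N_1,\dots,\mathcal N_N$, each of positive total mass. Two subgraphs are adjacent in the *coarse graph* if an edge joins them. The patch $\mathcal N_i^l$ is the union of the subgraphs within coarse distance $l$ of $\mathcal N_i$. Let $F(l)$ be the largest number of subgraphs in such a patch. Then $F(l+l')\le F(l)F(l')$.

### 3.2 The multiscale basis functions

We follow [16]. The form $a_i$ consists of the terms of $a$ whose nodes all lie in $\mathcal N_i$. Define

$$
C_{{\rm po},i}^2=\max_{0\ne v\in V(\mathcal N_i)}\frac{\sum_{x}(\tilde L_x+M_x)v(x)^2}{a_i(v,v)},\qquad
s_i(v,w)=C_{{\rm po},i}^{-2}\sum_{x\in\mathcal N_i}(\tilde L_x+M_x)v(x)w(x).
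$$

Let $s=\sum_is_i$, $C_{\rm po}=\max_iC_{{\rm po},i}$ and $\|f\|_{s^*}=\max_{v\neq0}(f,v)/\|v\|_s$. The definitions give

$$
\|v\|_s\le\|v\|_a\le2C_{\rm po}\|v\|_s. \tag{2}
$$

The space $V_{\rm aux}^i$ is spanned by the first few eigenfunctions of $a_i(\phi,\cdot)=\lambda s_i(\phi,\cdot)$ on $V(\mathcal N_i)$. Let $\Lambda$ be the smallest eigenvalue discarded in any subgraph, and let $\pi$ be the $s$-orthogonal projection onto $V_{\rm aux}=\bigoplus_iV_{\rm aux}^i$.

For $\gamma\in(0,\infty)$ and $\phi\in V_{\rm aux}^i$, set

$$
\Psi^l\phi=\operatorname{argmin}\{\|\psi\|_a^2+\gamma\|\pi\psi-\phi\|_s^2:\ \psi\in V(\mathcal N_i^l)\}.
$$

The method of [16] is the case $\gamma=1$. For $\gamma=\infty$ we minimize $\|\psi\|_a$ subject to $\pi\psi=\phi$. Extend $\Psi^l$ linearly to $V_{\rm aux}$, and define $\Psi$ in the same way with $V$ in place of $V(\mathcal N_i^l)$.

The Galerkin solutions in $V_{\rm ms}^l=\Psi^lV_{\rm aux}$ and $V_{\rm glo}=\Psi V_{\rm aux}$ are denoted by $u_{\rm ms}^l$ and $u_{\rm glo}$. The Euler equations and a dimension count show that $V_{\rm glo}$ is the $a$-orthogonal complement of $\ker\pi$. We measure the localization error of the method by

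$$
E_l=\sup_{f\ne0}\frac{\|u-u_{\rm ms}^l\|_a-\|u-u_{\rm glo}\|_a}{\|u\|_a}.
$$

For finite $\gamma$, put $X=V$ and $a_\gamma(v,w)=a(v,w)+\gamma s(\pi v,\pi w)$. For $\gamma=\infty$, put $X=\ker\pi$ and $a_\gamma=a$. Write $\|\cdot\|_\gamma$ for the norm of $a_\gamma$. In both cases, for $\phi\in V_{\rm aux}^i$,

$$
\Psi^l\phi=\phi+q,\qquad q\in X\cap V(\mathcal N_i^l),\qquad a_\gamma(q,v)=-a(\phi,v)\quad\forall v\in X\cap V(\mathcal N_i^l). \tag{3}
$$

The space $X$ is invariant under restriction to unions of subgraphs. Céa's lemma therefore gives

$$
\|\Psi\phi-\Psi^l\phi\|_\gamma\le\|\mathbf 1_{\mathcal N\setminus\mathcal N_i^l}\Psi\phi\|_\gamma. \tag{4}
$$

Let $\delta(l)$ be the maximum of the left side over all $i$ and all $\phi\in V_{\rm aux}^i$ with $\|\phi\|_s=1$.

From now on a network comes with its partition and auxiliary space. We use two assumptions.

**Assumption I** ($K$-regularity). All masses equal $1$, all weights lie in $[1/K,K]$, and all degrees and subgraph sizes are at most $K$.

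**Assumption II** (growth and decay). For all $r\ge1$, we have $F(r)\le Kb^r$ and $\delta(r)\le K\vartheta^r$.

A network satisfying both is of *type* $(K,b,\vartheta)$. Under Assumption I, the contrast, $C_{\rm po}$ and $F(1)$ are bounded in terms of $K$. The assumptions of [16] then hold uniformly. In particular, the indicator functions of the subgraphs form an admissible partition of unity, with constant $C_\eta=C_{\rm po}$ (see Section 6).

## 4 Construction of the networks

Fix $\gamma\in(0,\infty]$, $b>1$, $\vartheta\in(0,1)$ and a threshold $\Lambda_0\ge2$. Put $\nu=1+2\Lambda_0$. In every subgraph we retain exactly the eigenfunctions with eigenvalue below $\Lambda_0$.

The construction uses an integer $p\ge2$, a power of two $\Delta=2^m$, and weights $w,w',\varepsilon>0$. They are chosen in Section 4.3, independently of $l$, and satisfy

$$
\max\{p,\,2(\Lambda_0+\nu+1)\}\le\Delta\le\frac{b^p}{80p^2},\qquad \varepsilon\le\min\Big\{\frac1{6\Delta},\frac\gamma4\Big\}. \tag{5}
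$$

Constants $c,C>0$ may depend on these parameters but never on $l$.

### 4.1 The skeleton

Let $l\ge2p+4$ and $t=\lfloor(l-2)/(p+1)\rfloor\ge2$. Let $J=\mathbb F_2^m\setminus\{0\}$. We build a graph $\Gamma_l$ indexed by the words over $J$ of length at most $t$.

**The signal tree.** Each word of length $t$ is a *source*. Each shorter word is a *hub*, with $\Delta$ *ports* indexed by $\mathbb F_2^m$. Each nonempty word $\omega=\omega'j$ has a path called its *wire*. One end of the wire is attached to port $j$ of the hub $\omega'$.

- If $|\omega|<t$, the wire is *short*. It has $p$ vertices, and its other end is attached to port $0$ of the hub $\omega$.
- If $|\omega|=t$, the wire is *long*. It has $l-1$ vertices, and its other end is attached to the source $\omega$.

One more vertex, the *terminal*, is attached to port $0$ of the root hub.

**Gates.** Each hub has additional neighbors called its *gates*. There are $\Delta$ of them if $\gamma<\infty$, and $2\Delta$ if $\gamma=\infty$. For each $j\in J$, Section 4.2 specifies a nonempty set $O_j$ of gates.

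**Control edges.** Each nonempty word $\omega=\omega'j$ has a *key* and a *relay*. The key is a new vertex adjacent to the gates $O_j$ of the hub $\omega'$. The relay is a new vertex if $|\omega|<t$, and is the source itself if $|\omega|=t$. Assign heights as follows.

| Vertex | Height |
|---|---|
| relay of a word of length $k$ | $(t-k)(p+1)$ |
| vertices of a long wire, counted from the source | $1,\dots,l-1$ |
| key | $l-2$ |
| gate | $l-1$ |
| hub, or vertex of a short wire | $l$ |
| terminal | $l+1$ |

A *rung* is a path with new interior vertices along which the height increases by one at each step. Join the relay of $\omega$ by rungs to the key of $\omega$, to the relay of $\omega'$ if $|\omega|\ge2$, and to every vertex of the wire of $\omega$ if that wire is short. Every rung has at least $p+1$ edges. Rung edges and key–gate edges are called *control edges*.

**Lemma 4.1.** *Let $\sigma$ be a source.*

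1. *For each nonempty prefix $\omega=\omega'j$ of $\sigma$, the ball of radius $l$ about $\sigma$ contains the wire of $\omega$, the hub $\omega'$ and the gates $O_j$ of that hub. It contains no other hub or gate, and it does not contain the terminal.*
2. *The ball of radius $l-1$ about $\sigma$ contains no hub. The ball of radius $l-1$ about the wire vertex next to $\sigma$ contains no gate.*

*Proof.* Every edge changes the height by exactly one, except for edges between two vertices of height $l$. Hence a path with at most $l$ edges from height $0$ to height at least $l-1$ must ascend at every step. An ascending path from $\sigma$ either follows its long wire, or passes through relays of its prefixes and then takes a rung to the corresponding key or short wire. From a key it continues to a gate in $O_j$ and then to the hub. This proves the first part. The second follows from the same count, since an ascending path from a vertex of a long wire follows that wire to its hub. ∎

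**Lemma 4.2.** *Every ball of radius $p$ in $\Gamma_l$ has at most $40\Delta p^2$ vertices.*

*Proof.* We form *clusters*. Each relay is a cluster. Each hub forms a cluster with its gates and the keys adjacent to them, and the terminal joins the cluster of the root. A cluster has at most $4\Delta$ vertices and at most $3\Delta$ outside neighbors. Distinct clusters are at distance at least $p+1$.

Delete all clusters. Each remaining component is a path, or a short wire together with the interiors of its rungs. It is thus a tree covered by at most $p$ paths, and it is adjacent to at most three clusters. Its intrinsic balls of radius $p$ have at most $p(2p+1)\le3p^2$ vertices.

A path with at most $p$ edges meets at most one cluster. A ball of radius $p$ therefore has at most $3p^2+3(4\Delta+3\Delta\cdot3p^2)\le40\Delta p^2$ vertices. ∎

### 4.2 Nodes, weights and auxiliary spaces

Each hub is replaced by $2\Delta$ pairs of nodes. Every other vertex $x$ of $\Gamma_l$ is replaced by one pair $x^\pm$, called a *cell*. All masses are $1$.

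Exchanging $+$ and $-$ will be a symmetry, so functions split orthogonally into even and odd parts. Let $e_x$ be the odd unit vector with values $\pm1/\sqrt2$ at $x^\pm$, and write an odd function as $v=\sum_xv_xe_x$. We use four kinds of connection, in which every edge has the same weight $\kappa$.

| Connection | Edges | Contribution to $a(v,v)$ for odd $v$ |
|---|---|---|
| bridge | $x^+x^-$ | $2\kappa v_x^2$ |
| straight link | $x^+y^+,\ x^-y^-$ | $\kappa(v_x-v_y)^2$ |
| crossed link | $x^+y^-,\ x^-y^+$ | $\kappa(v_x+v_y)^2$ |
| double link | straight and crossed | $2\kappa(v_x^2+v_y^2)$ |

Every control edge becomes a double link of weight $\varepsilon$. Thus control edges determine the patches but do not couple odd values. Consecutive wire cells are joined by straight links, of weight $w$ in long wires and $w'$ in short wires. A source is joined to its wire by a straight link of weight $1$.

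**Cells.** If $\gamma<\infty$, the sources and the cells of long wires are *soft*: they have a bridge of weight $\varepsilon$. If $\gamma=\infty$, a source has no bridge, and each of its two nodes is a subgraph.

All remaining cells are *stiff*. A stiff cell $x$ with $n_x\le3\Delta$ control edges has a bridge of weight $\Lambda_0-\varepsilon n_x$. Its mass, bridge and double links then contribute exactly $\nu v_x^2$ to the odd energy. Every cell with a bridge is one subgraph.

**Hubs for $\gamma<\infty$.** The hub is one subgraph, consisting of pairs $y_k,z_k$ for $k\in\mathbb F_2^m$. Each pair has a bridge of weight $(\Lambda_0-1-\varepsilon)/2$. The pairs $y_j$ and $z_k$ are linked with weight $\varepsilon/\Delta$, straight if $j\cdot k=0$ and crossed otherwise. Straight links of weight $1$ join $y_k$ to the cell at port $k$, and $z_k$ to gate $k$. We set $O_j=\{k:j\cdot k=0\}$.

**Hubs for $\gamma=\infty$.** The hub consists of pairs $z_k,z_k'$ for $k\in\mathbb F_2^m$. Any two pairs are joined by a straight link of weight $(\Lambda_0-1)/(2\Delta)$. The $+$ nodes form one subgraph and the $-$ nodes another. The cell at port $k$ has a straight link to $z_k$ and a crossed link to $z_k'$, both of weight $1/2$. Each of the $2\Delta$ pairs has a straight link of weight $\Delta$ to its own gate. The set $O_j$ consists of the gates of $z_0$ and $z_j$.

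Call the resulting network $\mathcal G_l$. For finite $\gamma$, its coarse graph is $\Gamma_l$. For $\gamma=\infty$, each hub and source is replaced by two vertices with the same neighbors. In both cases the patches of radius at least two correspond to balls of $\Gamma_l$, so $\Psi^r$ preserves parity for $r\ge2$. By Lemma 4.2 and (5), $F(p)\le b^p$, and hence

$$
F(r)\le b^{r+p}\qquad(r\ge1). \tag{6}
$$

Let $H=\Delta^{-1/2}((-1)^{j\cdot k})_{j,k}$ be the Hadamard matrix. It is symmetric and orthogonal.

**Lemma 4.3.** *On $\mathcal G_l$, the form $s$ is the Euclidean product. If $\gamma<\infty$, then $V_{\rm aux}$ is spanned by all even functions, all functions on soft cells, and the odd hub functions with $y=Hz$. If $\gamma=\infty$, then $V_{\rm aux}$ consists of the piecewise constants.*

*Proof.* The quantity $\tilde L_x+M_x$ is constant on each subgraph. Moreover $a_i(v,v)\ge|v|^2$ on $V(\mathcal N_i)$, with equality for constants. Thus $C_{{\rm po},i}^2=\tilde L_x+M_x$, and $s$ is Euclidean.

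A soft cell has eigenvalues $1$ and $1+2\varepsilon<\Lambda_0$. A stiff cell has eigenvalues $1$ and $\nu-2\varepsilon n_x\ge2\Lambda_0$.

For $\gamma<\infty$, the even eigenvalues of a hub lie in $[1,1+2\varepsilon]$. Its odd form is

$$
\Lambda_0(|y|^2+|z|^2)-2\varepsilon\Delta^{-1/2}\,y\cdot Hz,
$$

with eigenvalues $\Lambda_0\mp\varepsilon\Delta^{-1/2}$ on the spaces $y=\pm Hz$.

For $\gamma=\infty$, each half of a hub is a complete graph. It has eigenvalue $1$ on the constants and $\Lambda_0$ on their complement. ∎

We next compute how a hub couples its ports. Let $\xi\in\mathbb R^\Delta$ be the odd values of the cells at the ports, and let $O$ be a set of gates. Hold the gates outside $O$ at zero. Take the terms of $a_\gamma(v,v)$ belonging to the hub, its gates and its port links, and minimize them over the odd values on the hub and on $O$. For $\gamma=\infty$, impose $\pi v=0$ on the hub. The minimum has the form

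$$
|\xi|^2-\xi\cdot G(O)\xi,\qquad 0\le G(O)\le I .
$$

**Lemma 4.4.** *The matrix $G(O)$ is diagonal if $O$ is empty or contains all gates. For $j\in J$,*

$$
G(O_j)_{kk'}=0\quad\text{if }k\in\{0,j\},\ k'\notin\{0,j\},\qquad\quad |G(O_j)_{0j}|\ge c_0,
$$

*where $c_0>0$ depends only on $\gamma$ and $\Lambda_0$.*

*Proof.* **Case 1: $\gamma<\infty$.** The penalty on the hub is $\frac\gamma2|y+Hz|^2$. Put

$$
\alpha=\Lambda_0+1+\gamma/2,\qquad \alpha'=\gamma/2-\varepsilon\Delta^{-1/2}\ge\gamma/4 .
$$

After the gates are eliminated, the form in the variables $(Hy)_k,z_k$ splits into the blocks

$$
\begin{pmatrix}\alpha&\alpha'\\ \alpha'&\alpha-\chi_k/(\nu+1)\end{pmatrix},\qquad \chi_k=\mathbf 1_O(k).
$$

Let $g_{\chi_k}$ be the upper left entry of the inverse block. Then $G(O)=H\operatorname{diag}(g_{\chi_k})H$, which is a multiple of $I$ when $\chi$ is constant. For $O=O_j$, orthogonality of the characters gives

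$$
G(O_j)_{kk'}=\tfrac12(g_1+g_0)\,\mathbf 1_{k'=k}+\tfrac12(g_1-g_0)\,\mathbf 1_{k'=k+j}.
$$

Since $g_0,g_1\ge1/\alpha$,

$$
g_1-g_0=g_0g_1\alpha'^2\Big(\frac1{\alpha-1/(\nu+1)}-\frac1\alpha\Big)\ge\frac{\gamma^2}{16\alpha^4(\nu+1)} .
$$

**Case 2: $\gamma=\infty$.** The $2\Delta$ odd hub values have sum zero. After the gates are eliminated, the form on these values agrees with that of a diagonal matrix $D$. An entry of $D$ equals

$$
d_1=\Lambda_0+\tfrac12+\frac{\Delta\nu}{\Delta+\nu}\qquad\text{or}\qquad d_0=\Lambda_0+\tfrac12+\Delta,
$$

according as the corresponding gate is in $O$ or not. Let $S$ be the matrix whose $k$th column is $e_{z_k}-e_{z_k'}$. Using a Lagrange multiplier, we obtain

$$
G(O)=\frac14S^TD^{-1}S-\frac{hh^T}{4\,\mathbf 1^TD^{-1}\mathbf 1},\qquad h=S^TD^{-1}\mathbf 1 .
$$

The first term is diagonal, and $h=0$ if $O$ is empty or contains all gates. For $O=O_j$, the entries $h_0$ and $h_j$ equal $1/d_1-1/d_0$, and the others vanish. By (5), we have $d_0\ge2d_1$ and $\mathbf 1^TD^{-1}\mathbf 1\le3$. Hence $|G(O_j)_{0j}|\ge1/(48(\Lambda_0+\nu+1)^2)$. ∎

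It is essential that $c_0$ does not depend on $\Delta$. For one fixed set $O$, we have $\sum_jG(O)_{0j}^2\le1$. When the set varies with $j$, the corresponding sum is at least $c_0^2(\Delta-1)$.

### 4.3 Choice of the parameters

Fix $0<\beta<\sqrt b\,\vartheta$, and choose $\beta/\sqrt b<\vartheta_1<\vartheta_0<\vartheta$. Let $\mathcal L$ denote the graph Laplacian of a path. Let $Q$ be the diagonal matrix with ones at the two ends of the path and zeros elsewhere. With the neighboring values held at zero, the odd matrices of a long and a short wire are

$$
T_{\rm long}=\mu I+w\mathcal L+Q,\qquad T_{\rm short}=\nu I+w'\mathcal L+Q .
$$

Here $\mu=1+\gamma+2\varepsilon$ for finite $\gamma$, and $\mu=\nu$ for $\gamma=\infty$. Let $\mu_0$ be the value of $\mu$ at $\varepsilon=0$. We make the following choices in order.

1. Define $w$ by $w(\vartheta_0+\vartheta_0^{-1}-2)=\mu_0$.
2. Let $\Delta$ be the largest power of two not exceeding $b^p/(80p^2)$. Take $p$ so large that the first part of (5) holds and
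$$
\Big(\frac{c_0\sqrt{\Delta-1}}{2\nu p}\Big)^{1/(p+1)}\ge\frac\beta{\vartheta_1}. \tag{7}
$$
This is possible because the left side tends to $\sqrt b$.
3. As $w'\to\infty$, all entries of $T_{\rm short}^{-1}$ tend to $1/(\nu p+2)$. Take $w'$ so large that they are at least $1/(2\nu p)$.
4. Let $\vartheta_\mu\in(0,1)$ solve $w(\vartheta_\mu+\vartheta_\mu^{-1}-2)=\mu$. Take $\varepsilon$ so small that (5) holds, $\vartheta_\mu\ge\vartheta_1$, and the smallness condition in Step 3 of Lemma 5.4 is met. That condition does not involve $l$.

## 5 Analysis

We first prove the upper bound. We then estimate the basis functions of $\mathcal G_l$ from above and below, and combine these estimates in Theorem 5.6.

### 5.1 The upper bound

The following is the usual summation argument [3, 8, 16], stated in terms of the actual error $\delta(l)$.

**Lemma 5.1.** *On every network, $u_{\rm glo}=\Psi\phi$ for some $\phi\in V_{\rm aux}$ with*

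$$
\|\phi\|_s\le(1+2C_{\rm po}/\gamma)\|u\|_a. \tag{8}
$$

*Moreover, $E_l\le2C_{\rm po}(1+2C_{\rm po}/\gamma)\,F(l+1)^{1/2}\delta(l)$.*

*Proof.* For $\gamma=\infty$ we have $\phi=\pi u_{\rm glo}$. For finite $\gamma$, the Euler equation gives

$$
\gamma\|\phi\|_s^2=a(u_{\rm glo},\phi)+\gamma s(\pi u_{\rm glo},\phi).
$$

In both cases (8) follows from (2) and $\|u_{\rm glo}\|_a\le\|u\|_a$.

Write $\phi=\sum_i\phi_i$ with $\phi_i\in V_{\rm aux}^i$. Put $v_i=(\Psi-\Psi^l)\phi_i\in X$ and $v=\sum_iv_i$. By (3), $v_i$ is $a_\gamma$-orthogonal to every element of $X$ that vanishes on $\mathcal N_i^{l+1}$. Therefore

$$
\|v\|_\gamma^2=\sum_ia_\gamma(v_i,\mathbf 1_{\mathcal N_i^{l+1}}v)\le\delta(l)\|\phi\|_s\Big(\sum_i\|\mathbf 1_{\mathcal N_i^{l+1}}v\|_\gamma^2\Big)^{1/2}.
$$

By (2), the last sum is at most $4C_{\rm po}^2F(l+1)\|v\|_\gamma^2$. The claim follows by using $\Psi^l\phi$ as a competitor for $u_{\rm ms}^l$. ∎

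### 5.2 The lower bound

We now work on $\mathcal G_l$ and regard the terminal as a wire with one cell. In an odd problem, the cells outside the signal tree and the gates are decoupled from everything else. Eliminating the hubs, gates and sources leaves a *reduced system* on the wires. Different wires interact in this system only through off-diagonal entries of the matrices $G(O)$.

The *star* of a vertex $x$ of the signal tree consists of the wires that contain or touch $x$, the sources and hubs at their ends, and the gates of these hubs.

**Lemma 5.2.** *Let $\phi\in V_{\rm aux}$ be odd and supported at a vertex $x$ of $\Gamma_l$. Then $\Psi\phi$ is supported in the star of $x$. The same holds for $\Psi^r\phi$, $r\ge2$, provided that each hub lying in both the star and the patch has all or none of its gates in the patch.*

*Proof.* The reduced load is supported on the wires of the star. By Lemma 4.4, the hubs at their ends have diagonal matrices $G$, so these wires are decoupled from all others. The solution therefore vanishes on the other wires, and then on the other hubs, gates and sources. ∎

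**Lemma 5.3.** *If, in addition, $x$ is not a source, then $\Psi^l\phi=\Psi\phi$.*

*Proof.* By Lemma 4.3, we may assume that $x$ is a hub or a cell of a long wire. The star of a hub lies within distance $\max\{l,p+2\}=l$ of it. The star of a long-wire cell of height $k$ lies within distance $\max\{k,l-k+1\}\le l$. By Lemma 5.2, the right side of (4) vanishes. ∎

**Lemma 5.4.** *If $\varepsilon$ is sufficiently small, independently of $l$, then $\delta(r)\le C\vartheta^r$ for all $r\ge1$.*

*Proof.* Let $d(x,y)$ be the coarse distance between the subgraphs containing the nodes $x$ and $y$. By (4), it suffices to prove

$$
\sum_y|v(y)|\,\vartheta^{-d(x,y)}\le C \tag{9}
$$

for $v=\Psi\phi$, where $\phi\in V_{\rm aux}^i$, $|\phi|=1$ and $x\in\mathcal N_i$.

**Step 1: one long wire.** The Green function of $\mu_0I+w\mathcal L$ on $\mathbb Z$ is a multiple of $\vartheta_0^{|k|}$. By reflection, the $(k,k')$ entry of the inverse on any finite path lies in $[0,C\vartheta_0^{|k-k'|}]$. Since this matrix is an M-matrix, adding a nonnegative diagonal can only decrease the entries of its inverse.

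When the wires are decoupled and $\mu=\mu_0$, the reduced matrix of a long wire has exactly this form. A bounded load at one cell then produces values $O(\vartheta_0^k)$ at a distance of $k$ cells. The values recovered at the two ends obey the same bound. Distance along the wire dominates coarse distance, and $\vartheta_0<\vartheta$. Hence one long wire with its ends makes a bounded contribution to (9).

**Step 2: $\gamma=\infty$.** Split $\phi$ into its even and odd parts. The odd part of $\Psi\phi$ is supported in one star, which contains boundedly many wires. Step 1 gives (9) for this part.

An even element of $\ker\pi$ vanishes outside the hubs, and no two hubs are adjacent. By the global form of (3), the even part of $\Psi\phi$ is therefore supported within bounded distance of $x$. It is bounded, so it also satisfies (9).

**Step 3: $\gamma<\infty$.** Let $B$ be the matrix of $a_\gamma$, so that $\Psi\phi=\gamma B^{-1}\phi$. By Lemma 4.3, $\pi$ and $s$ do not depend on $\varepsilon$. Keep them fixed and set $\varepsilon=0$ in the edge weights. This defines a matrix $B_0\ge I$.

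For odd functions, the computation in Lemma 4.4 shows that $B_0$ decouples the wires. For even functions, $\pi$ is the identity and the links inside hubs have disappeared, so the wires are again decoupled. The control edges have disappeared as well. A unit load at one node thus affects boundedly many wires and boundedly many other nodes. In both parities, the reduced matrix of a long wire has the form in Step 1. Hence every column of $B_0^{-1}$ satisfies (9).

The norm $\|T\|_*=\max_x\sum_y|T_{xy}|\vartheta^{-d(x,y)}$ is submultiplicative. We have shown that $\|B_0^{-1}\|_*\le C_1$. The matrix $B-B_0$ has entries $O(\varepsilon)$ and couples only equal or adjacent subgraphs, so $\|B-B_0\|_*\le C_2\varepsilon$. The constants $C_1,C_2$ do not depend on $l$ or $\varepsilon$. If $C_1C_2\varepsilon\le1/2$, the Neumann series gives $\|B^{-1}\|_*\le2C_1$, and (9) follows. ∎

Let $e$ be the odd unit vector of the terminal. The terminal is stiff, so

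$$
\pi e=0,\qquad\|e\|_a^2=\nu+1. \tag{10}
$$

For a source $\sigma$, let $\tau_\sigma=a(\Psi^le_\sigma,e)$ be the residual of its basis function at the terminal.

**Lemma 5.5.** *The function $\Psi^le_\sigma$ vanishes on every other source and on every other long wire. Moreover, $\sum_\sigma\tau_\sigma^2\ge c\beta^{2l}$.*

*Proof.* **Step 1: reduction to a path.** By Lemma 4.1, for each prefix $\omega'j$ of $\sigma$, the gates of the hub $\omega'$ in the patch are exactly $O_j$. By Lemma 4.4, the $t$ wires from $\sigma$ to the root are decoupled from all other wires in the patch. This proves the first claim.

Order the cells of these $t$ wires from the source to the root. Their reduced matrix $T$ is positive definite and tridiagonal. Consecutive wires are coupled by an entry $-G(O_j)_{0j}$. The diagonal block of each wire is $T_{\rm long}$ or $T_{\rm short}$, minus a nonnegative diagonal matrix.

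The reduced load acts on the first cell only. It equals $1$ if $\gamma=\infty$. Otherwise it is at least $\gamma/(3+\gamma)$, because

$$
2\le a(e_\sigma,e_\sigma)\le2+6\varepsilon\le3. \tag{11}
$$

The terminal lies outside the patch. Thus $\tau_\sigma$ is $-G(O_j)_{0j}$ times the value at the last cell, where $j$ is the first letter of $\sigma$.

**Step 2: the corner entry.** For a positive definite tridiagonal matrix $T$ of order $n$, Cramer's rule gives

$$
\operatorname{cor}(T):=|(T^{-1})_{1n}|=\frac{\prod_k|T_{k,k+1}|}{\det T}.
$$

Fischer's inequality [10, §7.8] states that the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Adding a nonnegative diagonal to such a block increases its determinant. Hence

$$
\operatorname{cor}(T)\ge c_0^{\,t-1}\operatorname{cor}(T_{\rm short})^{t-1}\operatorname{cor}(T_{\rm long}).
$$

The tridiagonal Toeplitz matrix of order $n$ with entries $-w,\ \mu+2w,\ -w$ has determinant

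$$
w^n\,\frac{\vartheta_\mu^{-n-1}-\vartheta_\mu^{n+1}}{\vartheta_\mu^{-1}-\vartheta_\mu}\le\frac{w^n\vartheta_\mu^{-n}}{1-\vartheta_\mu^2}.
$$

Splitting off the two end cells by Fischer's inequality gives $\operatorname{cor}(T_{\rm long})\ge c\vartheta_\mu^l\ge c\vartheta_1^l$. With the choice of $w'$, we obtain

$$
|\tau_\sigma|\ge c\,\vartheta_1^l\Big(\frac{c_0}{2\nu p}\Big)^t .
$$

**Step 3: summation.** There are $(\Delta-1)^t$ sources, and $0\le l-t(p+1)\le p+2$. By (7),

$$
\sum_\sigma\tau_\sigma^2\ge c\,\vartheta_1^{2l}(\beta/\vartheta_1)^{2t(p+1)}\ge c\beta^{2l}.\qquad∎
$$

**Theorem 5.6.** *Fix $\gamma\in(0,\infty]$, $b>1$ and $\vartheta\in(0,1)$.*

*(i) On every network of type $(K,b,\vartheta)$, we have $E_l\le C(\sqrt b\,\vartheta)^l$, with $C$ depending only on $K$, $b$ and $\gamma$.*

*(ii) Let $0<\beta<\sqrt b\,\vartheta$ and $\Lambda_0\ge2$. There are constants $K,c,C,l_0$ such that, for every $l\ge l_0$, some network of type $(K,b,\vartheta)$ and some $f\neq0$ satisfy $u_{\rm glo}=u$, $\|u\|_a\ge\frac12\|f\|_{s^*}$, and*

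$$
\frac{\|u-u_{\rm ms}^l\|_a^2}{\|u\|_a^2}\ge\frac{c\beta^{2l}}{1+c\beta^{2l}},\qquad\quad\frac{\|u-u_{\rm ms}^{l-1}\|_a}{\|u\|_a}\le C\vartheta^l. \tag{12}
$$

*The auxiliary space is spanned by all local eigenfunctions with eigenvalue below $\Lambda_0$. For $\gamma=\infty$, it is the space of piecewise constants.*

*Proof.* Part (i) follows from Lemma 5.1. For part (ii), take $\mathcal G_l$. Its degrees, weights, inverse weights and subgraph sizes are bounded independently of $l$. By (6) and Lemma 5.4, it is of type $(K,b,\vartheta)$ for a fixed $K$.

**Step 1: the source term.** Put $\varphi=\sum_\sigma\tau_\sigma e_\sigma$. Let $f=\gamma^{-1}B\varphi$ if $\gamma<\infty$, and $f=\varphi$ if $\gamma=\infty$. In the first case,

$$
Be_\sigma=\big(a(e_\sigma,e_\sigma)+\gamma\big)e_\sigma-e_{\hat\sigma}, \tag{13}
$$

where $\hat\sigma$ is the wire cell next to $\sigma$, and both cells are soft. In either case $f\in V_{\rm aux}$. Since $s$ is Euclidean, $a(u,v)=(f,v)=0$ for all $v\in\ker\pi$. Consequently $u=u_{\rm glo}$ and $a(u,e)=0$.

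By (11) and (13),

$$
(f,\varphi)\ge|\varphi|^2,\qquad(f,\varphi)\ge\tfrac2{\sqrt5}|f||\varphi|,\qquad\|\varphi\|_a\le\sqrt3\,|\varphi| .
$$

Since $\|u\|_a\ge(f,\varphi)/\|\varphi\|_a$, Lemma 5.5 gives

$$
\|u\|_a\ge\tfrac2{\sqrt{15}}|f|\ge\tfrac12\|f\|_{s^*},\qquad\|u\|_a^2\ge c\beta^{2l}. \tag{14}
$$

**Step 2: the multiscale space cannot distinguish $u$ from $e$.** We claim that

$$
a(u,v)=a(e,v)\qquad\forall v\in V_{\rm ms}^l. \tag{15}
$$

Both sides vanish for even $v$. Next let $v=\Psi^l\phi$, where $\phi$ is odd and supported at a vertex other than a source. By Lemma 5.3, $v=\Psi\phi$. Then $(f,v)=(\varphi,\phi)=0$, and $a(e,v)=0$ by (10).

Finally let $v=\Psi^le_\sigma$, so that $a(e,v)=\tau_\sigma$. If $\gamma=\infty$, then $(f,v)=(\varphi,\pi v)=\tau_\sigma$. If $\gamma<\infty$, then (13) and Lemma 5.5 give

$$
(f,v)=\gamma^{-1}\tau_\sigma\,a_\gamma(v,e_\sigma)=\tau_\sigma .
$$

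These functions span $V_{\rm ms}^l$, which proves (15).

**Step 3: the error with $l$ layers.** By (15), (10) and $a(u,e)=0$,

$$
\|u\|_a^2=a(u-u_{\rm ms}^l,\,u-e)\le\|u-u_{\rm ms}^l\|_a\,\big(\|u\|_a^2+\nu+1\big)^{1/2}.
$$

Together with (14), this is the first inequality in (12).

**Step 4: the error with $l-1$ layers.** Choose an orthonormal basis $\phi_k$ of the odd auxiliary functions, each supported at one vertex of $\Gamma_l$. Since $u$ is odd, (8) gives $u=\sum_kc_k\Psi\phi_k$ with $\sum_kc_k^2\le C\|u\|_a^2$.

The distances in the proof of Lemma 5.3 show that $\Psi^{l-1}\phi_k=\Psi\phi_k$, except possibly at three kinds of vertices: sources, long-wire cells of height one, and hubs attached to long wires. In all three cases Lemma 5.2 applies with $r=l-1$. For the first two this follows from the second part of Lemma 4.1. For the third, all gates of the star lie within distance $p+2\le l-1$.

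Thus each nonzero error $(\Psi-\Psi^{l-1})\phi_k$ is supported in the star of such a vertex. These stars have overlap bounded independently of $l$, and $\|\cdot\|_a$ is uniformly equivalent to $|\cdot|$. By Lemma 5.4,

$$
\Big\|\sum_kc_k(\Psi-\Psi^{l-1})\phi_k\Big\|_a^2\le C\vartheta^{2l}\sum_kc_k^2 .
$$

Galerkin optimality completes the proof. ∎

*Remark.* If $b\vartheta^2>1$, we may take $\beta>1$. Then (12) and Galerkin orthogonality give $\|u_{\rm ms}^l\|_a\le C\beta^{-l}\|u\|_a$. Now let $\gamma=1$ and $\Lambda_0=16$. The first term of (1) is at most $\frac12\|u\|_a$, and the bracket in the second is at most $2\|u\|_a$. Hence the coefficient of that bracket cannot be replaced by any sequence tending to zero that depends only on $K$. In particular, bounds on the contrast, the degrees, $F(1)$, $C_{\rm po}$, $C_\eta$ and $1/\Lambda$ do not suffice for uniform convergence. The sharpness in Theorem 5.6 refers to the decay rate in Assumption II, not to the explicit constant $\theta$ of [16].

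*Remark.* For $\gamma=\infty$, the retained eigenvalues equal $1$ and the discarded ones are at least $\Lambda_0$. For finite $\gamma$, the threshold separates two nearby hub eigenvalues, which [16] permits.

Some small subgraphs retain all their eigenfunctions, but this is inessential. Take the Cartesian product of $\mathcal G_l$ with a complete graph on $n$ nodes with weights $\Lambda_0$, and use the subgraphs $\mathcal N_i\times\{1,\dots,n\}$. The new local eigenvalues exceed $\Lambda_0$, and all basis functions are constant in the second coordinate. The theorem persists with a larger $K$, and each subgraph now retains at most a fraction $1/n$ of its eigenfunctions.

### 5.3 On the number of oversampling layers

Throughout this subsection, $\gamma\in(0,\infty]$ is fixed.

**Corollary 5.7.** *Let $\Phi:\mathbb N\to[1,\infty)$ satisfy $\Phi(r)^{1/r}\to b_*$. Then $b_*=1$ if and only if, for every $K$, we have $E_l\to0$ uniformly over the $K$-regular networks with $F\le K\Phi$.*

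*Proof.* On a $K$-regular network, $a_\gamma$ is uniformly equivalent to the Euclidean product on $X$, and it couples only equal or adjacent subgraphs. Apply $r$ steps of Richardson iteration, starting from zero, to the global form of (3). The iterate is supported in $\mathcal N_i^r$. As in [4], this gives $\delta(r)\le C\theta_K^r$ for some $\theta_K<1$. If $b_*=1$, Lemma 5.1 yields uniform convergence.

If $b_*>1$, choose $1<b<b_*$ and $b^{-1/2}<\vartheta<1$. Then $b^r\le C\Phi(r)$, and Theorem 5.6(ii) with $\beta>1$ gives a counterexample. ∎

**Corollary 5.8.** *Let $\vartheta,\zeta\in(0,1)$. On every network of type $(K,b,\vartheta)$, we have $E_l\le C\sqrt N\vartheta^l$, with $C$ depending only on $K$ and $\gamma$. Conversely, there are $K,b,l_0$ and networks of type $(K,b,\vartheta)$ with arbitrarily large $N$ such that*

$$
E_l\ge1-\zeta\qquad\text{for all }\quad l_0\le l\le(1-\zeta)\frac{\log N}{2|\log\vartheta|}.
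$$

*Proof.* The upper bound is Lemma 5.1 with $F\le N$.

For the lower bound, choose $b>\vartheta^{-2}$ with $(1-\zeta)\log b<2|\log\vartheta|$, and take $1<\beta<\sqrt b\,\vartheta$. Take the graphs $\Gamma_l$ for $l_0\le l\le l_1$, and join consecutive terminals by paths of $p+1$ control edges. Build the network as in Section 4.2.

Distances within each piece are unchanged, and the odd problems of different pieces are decoupled. The proofs of Lemmas 4.2 and 5.4 apply unchanged, so the network is of type $(K,b,\vartheta)$ with $K$ independent of $l_1$. For each $l$, take the source term of Theorem 5.6 in the piece $\Gamma_l$. Odd basis functions of the other pieces vanish there, so (15) still holds. Thus $E_l\ge1-\zeta$ for $l_0\le l\le l_1$, provided $l_0$ is large.

Finally, $\Gamma_l$ has at most $Cl\Delta^t\le Cl\,80^{-t}b^l\le Cb^l$ vertices. Hence $N\le Cb^{l_1}$, and the claim follows as $l_1\to\infty$. ∎

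## 6 A localization without the growth factor

The patches above do contain good basis functions. The failure comes from solving with a different Dirichlet boundary on each patch. To show this, we adapt the iteration of [11] to the hypotheses of [16]. Let $\gamma=1$. Assumptions I and II are not needed here; we use instead the partition of unity of [16].

**Assumption III.** There are functions $\eta_k\ge0$ supported in $\mathcal N_k^1$, with $\sum_k\eta_k=1$ and $|\eta_k(x)-\eta_k(y)|\le C_\eta/C_{\rm po}$ whenever $x\sim y$.

**Theorem 6.1.** *Under Assumption III, put*

$$
\kappa_*=2F(1)\big(3+4F(1)C_\eta^2\big),\qquad\rho=\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1}.
$$

*For $l\ge2$ there is a linear map $\widehat\Psi^l$ on $V_{\rm aux}$ with $\widehat\Psi^lV_{\rm aux}^i\subset V(\mathcal N_i^l)$ for all $i$, such that the Galerkin solution $\hat u$ in its range satisfies*

$$
\|u-\hat u\|_a\le\|u-u_{\rm glo}\|_a+2\sqrt2\,\rho^{\lfloor(l+1)/3\rfloor}\|u\|_a .
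$$

*Proof.* Let $P_k$ be the $a_\gamma$-orthogonal projection onto $V(\mathcal N_k^1)$, and put $P=\sum_kP_k$.

**Step 1: the spectrum of $P$.** Each edge meets at most $2F(1)$ of the sets $\mathcal N_k^1$, and each subgraph lies in at most $F(1)$ of them. Hence $P\le2F(1)I$.

For an edge $\{x,y\}$, labeled so that $|v(y)|\le|v(x)|$,

$$
\sum_k\big(\eta_k(x)v(x)-\eta_k(y)v(y)\big)^2\le2(v(x)-v(y))^2+4F(1)C_\eta^2C_{\rm po}^{-2}\,v(y)^2 .
$$

We also have $\sum_k\eta_k^2\le1$, which gives $\sum_k\|\pi(\eta_kv)\|_s^2\le\|v\|_s^2$. Summing and using (2), we obtain

$$
\sum_k\|\eta_kv\|_\gamma^2\le2\|v\|_a^2+\big(1+4F(1)C_\eta^2\big)\|v\|_s^2\le\big(3+4F(1)C_\eta^2\big)\|v\|_\gamma^2 .
$$

The Cauchy–Schwarz inequality applied to $\|v\|_\gamma^2=\sum_ka_\gamma(P_kv,\eta_kv)$ now gives $P\ge(3+4F(1)C_\eta^2)^{-1}I$.

**Step 2: the basis.** Let $n=\lfloor(l+1)/3\rfloor$. The scaled Chebyshev polynomial $R_n$ of degree $n$ for this spectral interval satisfies $R_n(0)=1$ and $\|R_n(P)\|_\gamma\le2\rho^n$. Define $\widehat\Psi^l=(I-R_n(P))\Psi$.

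For $\phi\in V_{\rm aux}^i$, the function $P_k\Psi\phi$ solves a local problem with right side $s(\phi,\cdot)$. Thus $P\Psi\phi$ can be computed without knowing $\Psi\phi$, and it is supported in $\mathcal N_i^2$. Each further application of $P$ adds at most three layers. Hence $\widehat\Psi^l\phi$ is supported in $\mathcal N_i^{3n-1}\subset\mathcal N_i^l$.

**Step 3: the error.** If $u_{\rm glo}=\Psi\phi$, then $u_{\rm glo}-\widehat\Psi^l\phi=R_n(P)u_{\rm glo}$. By (2), $\|u_{\rm glo}\|_\gamma\le\sqrt2\|u\|_a$. Galerkin optimality gives the result. ∎

Here one operator $R_n(P)$ produces the errors of all basis functions, so no summation over patches is needed.

## 7 Conclusions

For CEM-GMsFEM on networks with bounded local data, the patch growth factor in the error estimate describes a real effect. With growth $b^l$ and basis decay $\vartheta^l$, the localization error tends to zero uniformly if $b\vartheta^2<1$, and the relative error can tend to one if $b\vartheta^2>1$. This holds for the relaxed method and for exact constraints on piecewise constants. A number of layers independent of the graph is therefore not available in general, although an iterative localization provides one under the same partition of unity assumption.

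Our examples have exponentially growing coarse graphs, so they do not affect quasi-uniform meshes in $\mathbb R^d$. We leave open the borderline case $b\vartheta^2=1$, the case of planar or tree-like coarse graphs, and the relaxed method under an additional large relative gap at the spectral cut.

## References

[1] E. Bernstein and U. Vazirani, Quantum complexity theory, *SIAM J. Comput.* 26 (1997).

[2] Y. Bilu and N. Linial, Lifts, discrepancy and nearly optimal spectral gap, *Combinatorica* 26 (2006).

[3] E. T. Chung, Y. Efendiev and W. T. Leung, Constraint energy minimizing generalized multiscale finite element method, *Comput. Methods Appl. Mech. Engrg.* 339 (2018).

[4] S. Demko, W. F. Moss and P. W. Smith, Decay rates for inverses of band matrices, *Math. Comp.* 43 (1984).

[5] F. Edelvik, M. Görtz, F. Hellman, G. Kettil and A. Målqvist, Numerical homogenization of spatial network models, *Comput. Methods Appl. Mech. Engrg.* 418 (2024).

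[6] M. Hauck, C. Ma and D. Peterseim, Local approximation of $A$-harmonic functions and the super-localization conjecture, arXiv:2610.25230 (2026).

[7] M. Hauck, R. Maier and A. Målqvist, An algebraic multiscale method for spatial network models, preprint (2023).

[8] P. Henning and D. Peterseim, Oversampling for the multiscale finite element method, *Multiscale Model. Simul.* 11 (2013).

[9] T. Y. Hou, D. Huang, K. C. Lam and P. Zhang, An adaptive fast solver for a general class of positive definite matrices via energy decomposition, *Multiscale Model. Simul.* 16 (2018).

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[11] R. Kornhuber, D. Peterseim and H. Yserentant, An analysis of a class of variational multiscale methods based on subspace decomposition, *Math. Comp.* 87 (2018).

[12] M. G. Larson and A. Persson, Energy and localization of nonlinear multiscale manifold methods, arXiv:2611.36640 (2026).

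[13] A. Målqvist and D. Peterseim, Localization of elliptic multiscale problems, *Math. Comp.* 83 (2014).

[14] H. Owhadi, Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games, *SIAM Rev.* 59 (2017).

[15] C. Ye, An order-one lower bound on the error of scalable generalized multiscale finite element space constructions, arXiv:2607.13888 (2026).

[16] Y. Zhou, X. Zhong, C. Ye and E. T. Chung, Efficient multiscale methods for highly heterogeneous spatial network models, arXiv:2605.09280 (2026).
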